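# Dimension-Free Convergence of the Power Iteration for Parametric Non-Symmetric Elliptic Problems

Claude

*Autonomous unpublished manuscript*

We analyze the power iteration that computes the low-rank modes of a symmetrized parametric elliptic problem. Let $\kappa$ be the condition number of the symmetrized forms, let the initial guess capture at least a fraction $\eta>0$ of the energy of the solution, and set $\rho=\kappa^2(1-\eta)/\eta$. For rank-one modes, we prove that the iterates converge strongly, for all data and in finite or infinite dimension. If $\rho<1$, they converge to the optimal mode at an explicit linear rate, and this threshold is sharp when $\kappa>1$. If $\rho\ge1$, at most $C\varepsilon^{-1}\log^{\lfloor\rho\rfloor-1}(1/\varepsilon)$ increments exceed $\varepsilon$, where $C$ depends only on $\kappa$ and $\eta$. For $\kappa>1$ and non-integer $\rho>2$, this bound is optimal up to one logarithm. In a range of parameters with $\kappa$ close to one, its order is exact. The upper bounds extend to rank $k$ when the initial subspace outperforms the optimal subspace of dimension $k-1$.

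**Keywords: low-rank tensor approximations, power iteration, PGD modes, mesh independence, near-critical values**

## 1 INTRODUCTION

This study concerns the computation of the low-rank tensorized decomposition (LRTD) of a parametric elliptic problem. Such a decomposition replaces a large family of equations by a short sum of separated terms. Each term solves a nonlinear problem, so it is important to bound the number of iterations that this problem requires, independently of the mesh and of the data.

The best known method of this kind is the proper generalized decomposition (PGD), see Ammar et al. [1]. In [2], its modes are characterized through optimal subspaces for symmetric problems. In [3], their computation by the power iteration (PI) with normalization is analyzed.

Our starting point is the study [4] of Chacón Rebollo, Gómez Mármol and Sánchez Muñoz, who treat non-symmetric problems by symmetrization. Their main result, Theorem 6.1, asserts local linear convergence of the rank-one PI algorithm under a lower bound on the iterates and a smallness condition. These two hypotheses turn out to be incompatible (Remark 1). Ranks $k\ge2$ are left open in [4]; a gradient method on Grassmann manifolds is proposed in [5].

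The PI algorithm is an alternating least-squares (ALS) method. In Hilbert spaces, El Hamidi, Ossman and Jazar [6] prove compactness of rank-one ALS sequences for a class of elliptic problems under a non-orthogonality condition. In finite dimension, Uschmajew [7] proves convergence of rank-one ALS in the Euclidean norm by the Łojasiewicz inequality. The study [8] treats energy norms and obtains convergence when an accumulation point is isolated. Local rates are studied in [9], and linear rates for generic data in [10]. For the gradient method on a fixed definable function, Josz [11] bounds the smallest of the first $n$ gradients by $o(1/n)$, provided that the gradient trajectories are bounded.

These results do not provide uniform iteration counts. Constants derived from the Łojasiewicz inequality depend on the particular problem and may deteriorate with its size, as is pointed out in [12]. The only bound that we know to be uniform in the data and the dimension, without a gap or smallness assumption, is the count $O(\varepsilon^{-2})$ for tolerance $\varepsilon$ that follows from the energy decrease. Its exponent cannot be improved for steepest descent on general smooth functions [13].

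In the present study, we show that the parametric structure lowers this exponent to one. We recall the symmetrization (**Section 2**) and formulate the PI algorithm for any rank $k$ (**Section 3**). We require the initial subspace to outperform every subspace of dimension $k-1$. For $k=1$, this only means that the first parametric function is not zero. We then bound the set of almost stationary values of the energy, independently of the dimension (**Section 4**). This leads to strong convergence for all data and to an iteration count $C\varepsilon^{-1}\log^{d-1}(1/\varepsilon)$ with explicit $d$. Under an explicit condition on the initial guess, we also obtain linear convergence to the optimal mode (**Section 5**).

Finally, we prove for rank one that the logarithms are necessary and that the condition for linear convergence is sharp, when the condition number exceeds one. We also show that the simplified iteration of [4] can diverge from every initial guess (**Section 6**).

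## 2 SYMMETRIZED PARAMETRIC ELLIPTIC PROBLEMS

Let $(\Gamma,\mathcal B,\mu)$ be a $\sigma$-finite measure space and $H$ a real separable Hilbert space. Given a nonzero $\mathbf f\in L^2_\mu(\Gamma;H')$, let $\mathbf u\in L^2_\mu(\Gamma;H)$ solve

$$a(\mathbf u(\gamma),v;\gamma)=\langle \mathbf f(\gamma),v\rangle,\quad\forall v\in H,\quad\mu\text{-a.e. }\gamma\in\Gamma.\tag{1}$$

The bilinear forms $a$ are measurable in $\gamma$, uniformly continuous and uniformly coercive. They need not be symmetric.

Following [4], choose a measurable family of inner products $(\cdot,\cdot)_\gamma$ uniformly equivalent to that of $H$, and define $A_\gamma$ by $(A_\gamma w,v)_\gamma=a(w,v;\gamma)$. The forms

$$b(w,v;\gamma)=a(w,A_\gamma v;\gamma)=(A_\gamma w,A_\gamma v)_\gamma\tag{2}$$

are symmetric, uniformly continuous and uniformly coercive, and $b(\mathbf u(\gamma),v;\gamma)=\langle\mathbf f(\gamma),A_\gamma v\rangle$. In the targeted-norm (TN) method of [4], $b$ is a family of inner products prescribed by the user. If $a$ is symmetric, the choice $(\cdot,\cdot)_\gamma=a(\cdot,\cdot;\gamma)$ gives $b=a$ and the usual PGD.

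Write $b(w,v;\gamma)=(B_\gamma w,v)$, $\bar b=\int_\Gamma b\,d\mu$ and $\|X\|_b^2=\bar b(X,X)$. Multiplying $b$ or $\mathbf f$ by a positive constant does not change the normalized iterates defined below. We may thus assume

$$I\le B_\gamma\le\kappa I,\qquad\|\mathbf u\|_b=1.\tag{3}$$

In the notation of [4], $\kappa=(\tilde\beta/\tilde\alpha)^2$. We set $h(\gamma)=b(\mathbf u(\gamma),\mathbf u(\gamma);\gamma)^{1/2}$, so that $\int_\Gamma h^2d\mu=1$. We often use $\|B_\gamma v\|^2\le\kappa\, b(v,v;\gamma)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ also denote the standard inner products and norms of $H^k$ and $L^2_\mu(\Gamma;H)$.

## 3 THE POWER ITERATION FOR RANK-$k$ APPROXIMATIONS

We regard $W=(w_1,\dots,w_k)\in H^k$ as a linear map from $\mathbb R^k$ to $H$, with adjoint $W^T$. We call $W$ a *frame* if $W^TW=I$. For injective $W$, set

$$\varphi(W,\gamma)=(W^TB_\gamma W)^{-1}W^TB_\gamma\mathbf u(\gamma),\qquad F(W)=\|W\varphi\|_b^2=1-\|\mathbf u-W\varphi\|_b^2.\tag{4}$$

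Thus $W\varphi$ is the Galerkin approximation of $\mathbf u$ in the range of $W$, and $F(W)$ is the fraction of the energy that it captures. The error $\mathbf e=\mathbf u-W\varphi$ satisfies $W^TB_\gamma\mathbf e(\gamma)=0$ a.e. If $W$ is a frame, then $|\varphi|\le h$ a.e.

The value $F(W)$ depends only on the range of $W$. We denote by $F_j^\star$ its supremum over subspaces of dimension at most $j$, with $F_0^\star=0$. A subspace is *optimal* if it attains this supremum.

With $\varphi=\varphi(W)$, define $T(W)\in H^k$ by

$$\bar b(T(W)\varphi,V\varphi)=\bar b(\mathbf u,V\varphi),\quad\forall V\in H^k.\tag{5}$$

By (2), the right-hand sides in (4) and (5) are computed from $\mathbf f$. The PI algorithm is as follows.

**Initialization:** Choose a frame $W^0$.

**Iteration:** Given $W^n$, compute

$$\tilde W=T(W^n),\qquad W^{n+1}=\tilde W(\tilde W^T\tilde W)^{-1/2}.\tag{6}$$

For $k=1$, this is algorithm (37) of [4].

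We fix $\eta>0$ and $\rho\ge0$, and assume that $W^0$ belongs to the set $\mathcal S$ of frames such that

$$F(W)\ge F^\star_{k-1}+\eta,\qquad\kappa^2\big(1-F(W)\big)\le\rho\,\eta.\tag{7}$$

For $k=1$, every $w^0$ with $\varphi(w^0)\neq0$ qualifies, with any $\eta\in(0,F(w^0)]$ and $\rho=\kappa^2(1-\eta)/\eta$. We put $c_0=\eta/\kappa$. Unless otherwise stated, $C$ and $c$ are positive constants that depend only on $k,\kappa,\eta,\rho$.

**Lemma 1** Let $W$ be a frame. Then $F$ extends to a holomorphic function, bounded by $3\kappa$, on the complex ball of center $W$ and radius $1/(5\kappa)$. On the ball of radius $r_0=1/(10\kappa)$, its derivatives of order at most three are bounded by some $L=L(\kappa)\ge1$. Moreover,

$$(\nabla F(W),V)=2\bar b(\mathbf e,V\varphi),\qquad W^T\nabla F(W)=0,\tag{8}$$

$$-\tfrac12F''(W)(V,V)\ge\|V\varphi\|^2-\int_\Gamma|V^TB_\gamma\mathbf e|^2d\mu\quad\text{if }W^TV=0.\tag{9}$$

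**Proof** Extend the transposes bilinearly to the complexification of $H^k$, and let $\|V\|\le1/(5\kappa)$. The matrix $N=(W+V)^TB_\gamma(W+V)$ differs from $W^TB_\gamma W\ge I$ by at most $\kappa(2\|V\|+\|V\|^2)\le1/2$. Hence $N^{-1}$ has norm at most $2$.

The integrand of $F(W+V)$ is $q^TN^{-1}q$, with $q=(W+V)^TB_\gamma\mathbf u$. It is holomorphic in $V$ and bounded by $3\kappa h^2$. Cauchy's estimates give $L$ and justify differentiation under the integral.

For real $V$, let $\psi$ be the derivative of $\varphi(W+sV)$ at $s=0$. Expanding the last expression in (4) in powers of $s$, and using $W^TB_\gamma\mathbf e=0$, we obtain (8) and

$$-\tfrac12F''(W)(V,V)=\|W\psi+V\varphi\|_b^2-2\bar b(\mathbf e,V\psi).$$

If $W^TV=0$, the first term is at least $\int_\Gamma|\psi|^2d\mu+\|V\varphi\|^2$. Completing the square in $\psi$ gives (9). ∎

The next result shows that the algorithm never breaks down.

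**Lemma 2** Let $W\in\mathcal S$. Then $\int_\Gamma\varphi\varphi^Td\mu\ge c_0I$, and (6) defines a new frame $W^+\in\mathcal S$. With $g=\|\nabla F(W)\|$ and $\delta=\|W^+-W\|$,

$$F(W^+)-F(W)\ge\max\Big\{\frac{g^2}{4\kappa},\frac{c_0\delta^2}4\Big\},\qquad c_0\delta\le g\le2\kappa c_0^{-1/2}\delta.\tag{10}$$

Furthermore, $T(W)=W$ if and only if $g=0$. We then call $W$ *stationary*.

**Proof** Let $\xi\in\mathbb R^k$ be a unit vector. The function $W(\varphi-(\xi\cdot\varphi)\xi)$ takes values in a space of dimension $k-1$. By Galerkin orthogonality,

$$1-F(W)+\|(\xi\cdot\varphi)W\xi\|_b^2\ge1-F^\star_{k-1}.$$

Thus $\kappa\int_\Gamma(\xi\cdot\varphi)^2d\mu\ge\eta$, which is the first claim.

The operator $M$ defined by $(MV,V')=\bar b(V\varphi,V'\varphi)$ therefore satisfies $c_0I\le M\le\kappa I$. So $\tilde W=T(W)$ exists, $V_0:=\tilde W-W=\frac12M^{-1}\nabla F(W)$, and

$$1-\|\mathbf u-\tilde W\varphi\|_b^2-F(W)=\max_V\big\{2\bar b(\mathbf e,V\varphi)-\|V\varphi\|_b^2\big\}=(MV_0,V_0).\tag{11}$$

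Since $F(W)>F_{k-1}^\star$, this forces $\tilde W$ to be injective. It also shows that $F(W^+)-F(W)\ge(MV_0,V_0)$. The polar factor $W^+$ is a nearest frame to $\tilde W$, so $\delta\le2\|V_0\|$. All the inequalities in (10) follow, except the last one.

For that one, write $\tilde W=W^+S$. As $\tilde W\varphi$ is a $\bar b$-orthogonal projection of $\mathbf u$, we have $c_0\|\tilde W\|^2\le1$. Hence $S$ has norm at most $c_0^{-1/2}$, and (8) gives

$$\frac{g^2}{2\kappa}\le(\nabla F(W),V_0)=(\nabla F(W),(W^+-W)S)\le c_0^{-1/2}g\,\delta.\qquad∎$$

## 4 ALMOST STATIONARY FRAMES

In this section, we study the sets

$$\mathcal K_\varepsilon=\{W\in\mathcal S:\ \|\nabla F(W)\|\le\varepsilon\}.$$

We cover them by a bounded number of balls, reduce $F$ on each ball to a function of a bounded number of variables, and deduce that $F(\mathcal K_\varepsilon)$ is small.

### 4.1 A Dimension-Free Covering Estimate

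The following lemma rests on the pointwise bound $|\varphi|\le h$, which is specific to parametric problems. The use of entropy to select a measure with small covariance is in the spirit of [14].

**Lemma 3** Let $r>0$, $\tau=\big(c_0r^2/(16k^2\kappa)\big)^2$ and $\varepsilon\le c_0r^2/(8\sqrt k)$. Then $\mathcal K_\varepsilon$ is covered by at most $4e^{2k/\tau}$ closed balls of radius $r$ centered in $\mathcal K_\varepsilon$.

**Proof** It suffices to bound the number $N$ of points $W_1,\dots,W_N\in\mathcal K_\varepsilon$ with mutual distances larger than $r$. For a probability vector $\nu$, let $Y=\sum_j\nu_jW_j$ be the mean, $\Sigma$ the covariance operator on $H^k$, and $\lambda$ the largest eigenvalue of $\Sigma$.

Fix $j$ and put $V=W_j-Y$ and $\varphi=\varphi(W_j)$. Then $\|V\|\le2\sqrt k$. By (8) and Lemma 2,

$$c_0\|V\|^2\le\|V\varphi\|_b^2=\bar b(\mathbf u-Y\varphi,V\varphi)-\tfrac12(\nabla F(W_j),V).$$

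Denote the components of $V$ and $Y$ by $v_i$ and $y_l$. Using $|\varphi|\le h$, we get

$$c_0\|V\|^2\le\sqrt k\,\varepsilon+\int_\Gamma\Big(h\sum_i|(B_\gamma\mathbf u,v_i)|+h^2\sum_{i,l}|(B_\gamma y_l,v_i)|\Big)d\mu.$$

For any $z\in H$, the $\nu$-average of $|(z,v_i)|$ is at most $\sqrt\lambda\|z\|$. Moreover, $\|B_\gamma\mathbf u\|\le\sqrt\kappa h$ and $\|B_\gamma y_l\|\le\kappa$. Averaging over $j$ gives

$$c_0\operatorname{tr}\Sigma\le\sqrt k\,\varepsilon+2k^2\kappa\sqrt\lambda.\tag{12}$$

Now choose $\nu$ to maximize $\|Y\|^2+\tau\operatorname{Ent}\nu$, where $\operatorname{Ent}\nu=-\sum_j\nu_j\log\nu_j$. Comparison with the uniform vector gives $\operatorname{Ent}\nu\ge\log N-k/\tau$.

Let $\Xi$ be a unit eigenvector of $\Sigma$ for $\lambda$, and replace $\nu_j$ by $\nu_j(1+s(W_j-Y,\Xi))$ for small $s$. The mean becomes $Y+s\lambda\Xi$, and the second derivative of the objective at $s=0$ is $2\lambda^2-\tau\lambda$. Hence $\lambda\le\tau/2$, and (12) yields $\operatorname{tr}\Sigma<r^2/4$. On the other hand,

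$$\operatorname{tr}\Sigma=\tfrac12\sum_{i,j}\nu_i\nu_j\|W_i-W_j\|^2\ge\tfrac12r^2\big(1-\max_j\nu_j\big).$$

So some weight exceeds $1/2$, and $\operatorname{Ent}\nu\le\log2+\frac12\log N$. The two bounds on the entropy give $N\le4e^{2k/\tau}$. ∎

### 4.2 Reduction to Finitely Many Variables

For the rest of this section, assume $\rho\ge1$ and set $d=k\lfloor\rho\rfloor$. The next lemma is a Lyapunov–Schmidt reduction, as used by Simon [15], with uniform constants.

**Lemma 4** There are $\varepsilon_0,r>0$, depending only on $k,\kappa,\eta,\rho$, with the following property. For every $W_0\in\mathcal K_{\varepsilon_0}$, there is a holomorphic function $\hat F$ on $\{x\in\mathbb C^d:|x|<4\}$, bounded by $3\kappa$ and real at real points. To each frame $W$ with $\|W-W_0\|\le r$ there corresponds $x\in\mathbb R^d$ such that

$$|x|\le\frac{\|W-W_0\|}r,\quad|F(W)-\hat F(x)|\le C\|\nabla F(W)\|^2,\quad|\nabla\hat F(x)|\le C\|\nabla F(W)\|.\tag{13}$$

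**Proof** Let $Z$ be the range of $W_0$ and $\mathbf e$ the corresponding error. The nonnegative operator $R$ defined by $(Rv,v)=\int_\Gamma(B_\gamma\mathbf e,v)^2d\mu$ vanishes on $Z$. By (7),

$$\operatorname{tr}R\le\kappa(1-F(W_0))\le\rho c_0.$$

Let $H_1\subset Z^\perp$ be spanned by eigenvectors for its $\lfloor\rho\rfloor$ largest positive eigenvalues, or for all of them if there are fewer. Set $U=H_1^k$ and $U'=(Z^\perp\cap H_1^\perp)^k$. Then $\dim U\le d$. By (9) and Lemma 2,

$$-F''(W_0)(V,V)\ge2c_1\|V\|^2\quad\forall V\in U',\qquad c_1=c_0\Big(1-\frac\rho{\lfloor\rho\rfloor+1}\Big)>0.$$

Let $Q$ be the orthogonal projection onto $U'$ and $A=QF''(W_0)|_{U'}$, so that $\|A^{-1}\|\le1/(2c_1)$. Put

$$r_1=\min\Big\{\frac{r_0}2,\frac{c_1}{2L}\Big\},\qquad r=\frac{c_1r_1}{16L},\qquad\varepsilon_0=\frac{c_1r_1}2.$$

For $x$ and $y$ in the complexifications of $U$ and $U'$, define

$$\Theta_x(y)=y-A^{-1}Q\nabla F(W_0+x+y).$$

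If $\|x\|<8r$ and $\|y\|\le r_1$, Lemma 1 gives

$$\|D_y\Theta_x\|\le\frac{Lr_1}{c_1}\le\frac12,\qquad\|\Theta_x(0)\|\le\frac{\varepsilon_0+8rL}{2c_1}\le\frac{r_1}2.$$

So $\Theta_x$ has a unique fixed point $y(x)$ in this ball. As a uniform limit of Picard iterates, $y(x)$ is holomorphic in $x$ and real for real $x$. Set $\hat F(x)=F(W_0+x+y(x))$.

Given $W$, put $W'=W(W_0^TW)^{-1}$. Then $W'=W_0+x+y$ with $x\in U$, $y\in U'$, and $\|W'-W_0\|\le2\|W-W_0\|$. The invariance of $F$ gives $F(W')=F(W)$ and $\nabla F(W')=\nabla F(W)W^TW_0$. Consequently,

$$\|y-y(x)\|\le2\|y-\Theta_x(y)\|\le\|\nabla F(W)\|/c_1.$$

At $W_0+x+y(x)$, the $U'$ component of $\nabla F$ vanishes and the $U$ component is $\nabla\hat F(x)$. Taylor's formula now gives the last two bounds in (13). Finally, rescale $x$ by $2r$, and add dummy variables if $\dim U<d$. ∎

### 4.3 Almost Stationary Values

The following is a version of Yomdin's quantitative Sard theorem [16]. We include a proof, by the method of valley lines of D'Acunto and Kurdyka [17], because the exponent matters.

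**Lemma 5** Let $p$ be a polynomial of degree at most $\ell\ge2$ on $\mathbb R^d$, and let $S=\{x:|x|\le1,\ |\nabla p(x)|\le\varepsilon\}$. Then $p(S)$ is a union of at most $(4\ell)^{d+2}$ intervals, and its measure is at most $24d^2(3\ell)^{d-1}\varepsilon$.

**Proof** By Milnor's theorem [18], a real algebraic subset of $\mathbb R^n$ defined by equations of degree at most $D$ has at most $D(2D-1)^{n-1}$ connected components. The set $S$ is the projection of $\{|x|^2+s^2=1,\ |\nabla p|^2+t^2=\varepsilon^2\}\subset\mathbb R^{d+2}$. This proves the first claim.

Set $q_z(x)=|x-z|^2+\varepsilon^{-2}|\nabla p(x)|^2$. By Sard's theorem, we can choose $|z|\le1$ such that $2z$ is a regular value of the map $(x,\lambda)\mapsto\nabla q_0(x)-\lambda\nabla p(x)$. Then

$$\mathcal C=\{(x,\lambda):\ \nabla q_z=\lambda\nabla p,\ \ \nabla p\ne0,\ \ q_z<6\}$$

is a smooth curve, on which $|x|<4$ and $|\nabla p|\le3\varepsilon$.

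Almost every $t\in p(S)$ is a regular value of $p$. For such $t$, the function $q_z$ attains on $\{p=t\}$ a minimum not larger than $5$, so $t\in p(\mathcal C)$ by Lagrange's rule. Therefore,

$$|p(S)|\le\int_{\mathcal C}|dp|\le3\varepsilon\sum_{i=1}^d\int_{-4}^4\#\big(\mathcal C\cap\{x_i=s\}\big)\,ds.$$

For almost every $s$, the intersection is transversal. At its points with $\partial_jp\ne0$, we eliminate $\lambda$. This gives nondegenerate solutions of the $d-1$ equations

$$\partial_lq_z\,\partial_jp=\partial_jq_z\,\partial_lp,\qquad l\ne j,$$

of degree at most $3\ell$ in the $d-1$ remaining coordinates. By Bézout's theorem, there are at most $(3\ell)^{d-1}$ of them for each $j$. ∎

**Proposition 1** There is $\varepsilon_1\in(0,1/2]$, depending only on $k,\kappa,\eta,\rho$, such that for $0<\varepsilon\le\varepsilon_1$ the $\varepsilon^2$-neighborhood of $F(\mathcal K_\varepsilon)$ has measure at most $C\varepsilon\log^{d-1}(1/\varepsilon)$.

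**Proof** Take $r$ and $\varepsilon_0$ from Lemma 4, and set $\varepsilon_1=\min\{1/2,\varepsilon_0,c_0r^2/(8\sqrt k)\}$. By Lemma 3, it suffices to treat the part of $\mathcal K_\varepsilon$ in one ball of Lemma 4.

Let $p$ be the Taylor polynomial of $\hat F$ of degree $\ell=\lceil2\log_2(1/\varepsilon)\rceil$. By Cauchy's estimates, $|\hat F-p|+|\nabla\hat F-\nabla p|\le C\varepsilon^2$ for $|x|\le1$. So (13) places each value $F(W)$ within $C\varepsilon^2$ of a value $p(x)$ with $|x|\le1$ and $|\nabla p(x)|\le C\varepsilon$. By Lemma 5, the required measure is at most $C(\ell^{d-1}\varepsilon+\ell^{d+2}\varepsilon^2)\le C\ell^{d-1}\varepsilon$. ∎

## 5 CONVERGENCE OF THE POWER ITERATION ALGORITHM

We can now state the main result.

**Theorem 5.1** Assume (3), and let $W^0$ satisfy (7). Then algorithm (6) is well defined and has the following properties.

i) The series $\sum_n\|W^{n+1}-W^n\|$ converges. The frames $W^n$ converge strongly to a stationary frame $W$, and $\varphi(W^n)\to\varphi(W)$ in $L^2_\mu(\Gamma)^k$. Moreover, $\|W^n-W\|=O(n^{-\sigma})$ for some $\sigma>0$ that depends on the problem and on $W^0$.

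ii) If $\rho<1$, the range of $W$ is the unique optimal subspace of dimension at most $k$, and

$$\|W^n-W\|\le\frac{2\Delta^n}{1-\Delta},\qquad\Delta=\Big(1-\frac{1-\sqrt\rho}\kappa\Big)^{1/2}.\tag{14}$$

iii) If $\rho\ge1$ and $d=k\lfloor\rho\rfloor$, then for all $0<\varepsilon\le1/2$,

$$\#\{n\ge0:\ \|W^{n+1}-W^n\|>\varepsilon\}\le\frac C\varepsilon\log^{d-1}\frac1\varepsilon.\tag{15}$$

The constant $C$ depends only on $k,\kappa,\eta,\rho$. In particular, it does not otherwise depend on $H$, $\Gamma$, $\mu$, $a$, $\mathbf f$ or $W^0$.

**Proof** By Lemma 2, all the iterates lie in $\mathcal S$. Write $g_n=\|\nabla F(W^n)\|$ and $\delta_n=\|W^{n+1}-W^n\|$. By (10), $\sum_ng_n^2\le4\kappa$.

*Proof of i).* We may increase $\rho$ and assume $\rho\ge1$. Since $g_n\to0$, Lemma 3 shows that the sequence $W^n$ is totally bounded. Let $W$ be an accumulation point. It is a stationary element of $\mathcal S$, and $E_n:=F(W)-F(W^n)$ decreases to zero. If some $E_n$ vanishes, the sequence is constant from then on, so assume $E_n>0$. In this part of the proof, the constants may depend on the problem.

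Apply Lemma 4 with center $W$; then $\hat F(0)=F(W)$. The Łojasiewicz inequality [19] for the real-analytic function $\hat F$ gives $\theta\in(0,1/2)$ such that $|\hat F(x)-\hat F(0)|^{1-\theta}\le C|\nabla\hat F(x)|$ near $0$. By (13), there is $r'>0$ such that

$$E_n^{1-\theta}\le Cg_n\quad\text{whenever }\|W^n-W\|<r'.$$

We conclude by the argument of [20]. For these $n$, concavity and (10) give

$$E_n^\theta-E_{n+1}^\theta\ge\theta E_n^{\theta-1}(E_n-E_{n+1})\ge c\,g_n\ge c'\delta_n.$$

Choose $n_0$ with $\|W^{n_0}-W\|+E_{n_0}^\theta/c'<r'$. By induction, all later iterates stay in the ball, and $\sum_{j\ge n}\delta_j\le E_n^\theta/c'$ for $n\ge n_0$. Thus $W^n\to W$, and $\varphi(W^n)\to\varphi(W)$ by dominated convergence.

Finally, $E_n-E_{n+1}\ge cE_n^{2-2\theta}$ implies $E_{n+1}^{2\theta-1}-E_n^{2\theta-1}\ge c(1-2\theta)$ by convexity. This gives the rate, with $\sigma=\theta/(1-2\theta)$.

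*Proof of ii).* We use a quantitative form of a known optimality criterion for rank constraints, see [21]. Let $\bar W\in\mathcal S$, $\varphi=\varphi(\bar W)$, $X=\bar W\varphi$ and $G=B_\gamma(\mathbf u-X)$. Write $G=G_1+G_2$, where $G_1$ is the orthogonal projection of $G$ onto $\{V\varphi:V\in H^k\}$. By (8),

$$G_1=\tfrac12\nabla F(\bar W)\Big(\int_\Gamma\varphi\varphi^Td\mu\Big)^{-1}\varphi,\qquad\bar W^TG_2=0,\qquad\int_\Gamma G_2\,\varphi^Td\mu=0.\tag{16}$$

View elements of $L^2_\mu(\Gamma;H)$ as Hilbert–Schmidt operators from $H$ to $L^2_\mu(\Gamma)$. The $k$ nonzero singular values of $X$ are at least $\sqrt{c_0}$, whereas $\|G_2\|^2\le\kappa(1-F(\bar W))\le\rho c_0$. By (16), the left and right singular spaces of $G_2$ are orthogonal to those of $X$.

If $\rho>0$, the Schmidt–Eckart–Young theorem shows that $X$ is a best rank-$k$ approximation of $X+G_2/\sqrt\rho$. Hence $2(G_2,X'-X)\le\sqrt\rho\,\|X'-X\|^2$ for every $X'$ of rank at most $k$. This is trivial if $\rho=0$. It follows that

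$$\begin{aligned}\|\mathbf u-X'\|_b^2-\|\mathbf u-X\|_b^2&=\|X'-X\|_b^2-2(G,X'-X)\\&\ge(1-\sqrt\rho)\|X'-X\|^2-2\|G_1\|\,\|X'-X\|.\end{aligned}\tag{17}$$

At the limit frame, $G_1=0$, and (17) proves optimality and uniqueness.

For general $\bar W$, (17) gives $F_k^\star-F(\bar W)\le\|G_1\|^2/(1-\sqrt\rho)$. Taking $V\varphi=G_1/\kappa$ in (11), we see that one iteration increases $F$ by at least $\|G_1\|^2/\kappa$. Therefore,

$$F_k^\star-F(W^n)\le\Delta^{2n}\big(1-F(W^0)\big)\le c_0\Delta^{2n}.$$

By (10), $\delta_n\le2\Delta^n$, and (14) follows.

*Proof of iii).* Let $s\le\varepsilon_1$, and consider the indices with $s/2<g_n\le s$. By (10), the open intervals

$$\Big(F(W^n),\ F(W^n)+\frac{s^2}{16\kappa}\Big)$$

are pairwise disjoint. They lie in the $s^2$-neighborhood of $F(\mathcal K_s)$. By Proposition 1, there are at most $Cs^{-1}\log^{d-1}(1/s)$ such indices.

At most $4\kappa/\varepsilon_1^2$ indices have $g_n>\varepsilon_1$. If $\delta_n>\varepsilon$, then $g_n>c_0\varepsilon$. Summing over the values $s=2^{-j}\varepsilon_1$ larger than $c_0\varepsilon$ gives (15). ∎

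**Remark 1** *Theorem 6.1 of [4] assumes $\|\varphi^n\|_{L^2_\mu}\ge\epsilon$. With $\bar s=\|\mathbf u\|/\epsilon$, it further assumes that a constant, which by its definition is at least $6\kappa\bar s^2$, is smaller than one. But $\|\varphi^n\|_{L^2_\mu}\le\|\mathbf u\|_b\le\sqrt\kappa\|\mathbf u\|$ for normalized iterates, so this constant is at least $6$. In Theorem 5.1, the lower bound on $\varphi^n$ is automatic. For $k=1$, the smallness condition is needed only in ii), where it reads $F(w^0)>\kappa^2/(1+\kappa^2)$.*

**Remark 2** *Conforming finite element spaces and quadrature rules with positive weights are particular choices of $H$ and $\mu$. They inherit the continuity and coercivity constants, and hence a common bound $\kappa$. So the stopping test $\|W^{n+1}-W^n\|\le\varepsilon$ is met after a mesh-independent number of iterations, provided that (7) holds uniformly. The theorem also applies to each nonzero residual of the deflation algorithm, with its own $\eta$ and $\rho$.*

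**Remark 3** *The stopping test controls a backward error, for any $\rho$. By (16), $\bar W$ is exactly stationary when $\mathbf u$ is replaced by $\mathbf u-B_\gamma^{-1}G_1$. By (10), $\|G_1\|\le C\|\bar W^+-\bar W\|$.*

## 6 WORST-CASE TESTS

In this section, we take $k=1$ and test the sharpness of Theorem 5.1 on explicit problems.

In the first two tests, $\kappa>1$, $H$ is Euclidean, $\Gamma$ is finite with the counting measure, and $a=b$. For a unit vector $w$, put $x_l=w_l^2$. Each parameter is given by a diagonal matrix $B$ with entries in $[1,\kappa]$, an index $l$ and a weight $\omega\ge0$. At this parameter, $\mathbf u$ is $(\omega/B_{ll})^{1/2}$ times the $l$-th unit vector. The parameter then contributes $\omega$ to $\|\mathbf u\|_b^2$, and it contributes to $F(w)$ the term

$$\omega\,\frac{B_{ll}x_l}{(Bw,w)}\in[0,\omega].\tag{18}$$

Both tests start from a base problem in $\mathbb R^{q+1}$, with coordinates $0,\dots,q$. One parameter has $B=\operatorname{diag}(1,\dots,1,\kappa)$, index $q$ and weight $\omega$. For each $l<q$, another has $B=\operatorname{diag}(\kappa,\dots,\kappa,1)$, index $l$ and weight $\omega'$. We require $\omega+q\omega'=1$. With $t=x_0+\dots+x_{q-1}$, the functional is

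$$F_{\rm b}(t)=\frac{\omega\kappa(1-t)}{\kappa-(\kappa-1)t}+\frac{\omega'\kappa t}{1+(\kappa-1)t}.\tag{19}$$

It satisfies $F_{\rm b}''<0$, $F_{\rm b}(0)=\omega$, $F_{\rm b}'(0)=\omega'\kappa-\omega/\kappa$ and $F_{\rm b}'(1)=\omega'/\kappa-\omega\kappa$.

**Test 1: The threshold for linear convergence.**

Take $q=1$ and $\omega=\kappa^2\omega'$. Then $F_{\rm b}'(0)=0$, and $F_{\rm b}$ decreases strictly from $\kappa^2/(1+\kappa^2)$. Given any $\rho>1$, condition (7) holds with $\eta=\kappa^2/(\kappa^2+\rho)$ for all initial guesses with small $t>0$.

By Theorem 5.1, $|w_0^n|$ decreases to zero. Since $g_n\le C|w_0^n|^3$, (10) gives $|w_0^{n+1}|\ge|w_0^n|-C|w_0^n|^3$. If $|w_0^0|$ is small enough, $|w_0^n|^{-2}$ therefore grows by a bounded amount at each step, and $|w_0^n|\ge cn^{-1/2}$ for $n\ge1$. Linear convergence can thus fail for every $\rho>1$.

**Test 2: The number of iterations.**

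We force the iterates along a winding valley, modeled on Nesterov's Chebyshev–Rosenbrock function [22].

**Theorem 6.1** Let $\kappa>1$, let $m\ge0$ be an integer, and let

$$0<\eta<\max\Big\{\frac{\kappa^2}{\kappa^2+m+2},\ \frac1{m+2}\Big\}.$$

There is $c>0$ such that, for every small enough $\varepsilon$, some problem satisfying (3), with $\dim H\le m+3$, has an initial guess with $F(w^0)\ge\eta$ and

$$\|w^{n+1}-w^n\|>\varepsilon\quad\text{for all }n<\frac c\varepsilon\log^m\frac1\varepsilon.$$

**Proof** The constants here depend on $\kappa,\eta,m$. The symbol $o(1)$ refers to a large integer $D$, chosen below.

*Step 1: The base problem.* Suppose that $\eta<\kappa^2/(\kappa^2+m+2)$. Use (19) with $q=m+2$, taking $\omega/\omega'\in(1,\kappa^2)$ so close to $\kappa^2$ that $\omega>\eta$. Then $F_{\rm b}$ has a unique maximizer $t_*\in(0,1)$, and $F_{\rm b}(t_*)>\eta$.

Otherwise, $\eta<1/(m+2)$. Use $H=\mathbb R^{m+2}$, $B=I$, and weight $1/(m+2)$ for each index. In this case $t=t_*=1$ and $F_{\rm b}=1/(m+2)>\eta$.

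*Step 2: The perturbation.* Put $\sigma=t_*/(8(m+1))$, $s(z)=\sigma(2+\sin Dz)$, and

$$P(x)=x_0-\frac{32}\sigma\sum_{j=1}^m\big(x_j-s(x_{j-1})\big)^2.$$

As $\sum_lx_l=1$, the function $P$ is a sum of a bounded number of terms $x_l\chi(x_j)$ with $j\le m$. Each $\chi$ is entire, and $|\chi(z)|\le Ce^{4D}$ for $|z|=2$.

Let $J=8D$, $\Lambda=\min\{\kappa-1,1/2\}$, $\lambda_i=i\Lambda/J$ and $Q(z)=\prod_{i=1}^J(1+\lambda_iz)$. Let $p$ be the Taylor polynomial of $Q\chi$ of degree $J-1$. The $j$-th Taylor coefficient of $Q\chi$ is at most $C2^{J-j}e^{4D}$ in modulus. On $[0,1/2]$, we have $Q\ge1$ and $|Q'/Q|\le J$. Hence

$$\|\chi-p/Q\|_{C^1[0,1/2]}\le CJ2^{-J}e^{4D}\le Ce^{-D}.$$

Moreover,

$$\frac{p(z)}{Q(z)}=\sum_{i=1}^J\frac{\beta_i}{1+\lambda_iz},\qquad\beta_i=\frac{\lambda_i^{J-1}p(-1/\lambda_i)}{\prod_{l\ne i}(\lambda_i-\lambda_l)}.$$

The numerator is at most $e^{CD}$ in modulus. The denominator has modulus $(\Lambda/J)^{J-1}(i-1)!\,(J-i)!\ge(\Lambda/2e)^{J-1}$. So $\sum_i|\beta_i|\le e^{CD}$.

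Replace each $\chi$ by $p/Q$, and call the resulting function $\tilde P$. It is within $Ce^{-D}$ of $P$ in $C^1$ on the set where $x_0,\dots,x_m\le1/2$.

A positive multiple of $x_l/(1+\lambda_ix_j)$ has the form (18), with $B$ the identity increased by $\lambda_i$ in entry $j$. A negative multiple is a constant plus a sum of such terms, because $\sum_lB_{ll}x_l/(Bw,w)=1$. Thus $\tilde P$ is, up to a constant, the functional of a problem of total weight at most $e^{C_1D}$.

Choose

$$D=\Big\lfloor\frac{\log(1/\varepsilon)}{2C_1+2}\Big\rfloor,\qquad\tau=C_2D^m\varepsilon,$$

with $C_2$ to be fixed. Adjoin these parameters to the base problem, with their weights multiplied by $\tau$. For small $\varepsilon$, the added weight is at most $e^{-D}$, and

$$F=F_{\rm b}(t)+\tau\tilde P(x)+\text{const}.$$

Restoring the normalization (3) changes $F$ only by a factor $1+o(1)$, which we absorb in the constants.

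*Step 3: Confinement.* Start from $x_0=\sigma$, $x_j=s(x_{j-1})$ for $1\le j\le m$, and $t=t_*$. This determines $x_{m+1}>0$, and (7) holds for small $\varepsilon$. Monotonicity of $F$ gives

$$F_{\rm b}(t_*)\le F(w^n)\le F_{\rm b}(t^n)+e^{-D},\qquad\tilde P(x^n)\ge\tilde P(x^0).$$

Hence $t^n=t_*+o(1)$ and, by (10), $\delta_n\le Ce^{-D/2}$, uniformly in $n$.

Let $N\le\infty$ be the first index with $x_0^N\ge3\sigma$. We claim that, for $n\le N$,

$$\sigma-o(1)\le x_0^n\le3\sigma+o(1),\qquad|x_j^n-s(x_{j-1}^n)|\le\sigma/3\quad(1\le j\le m).\tag{20}$$

Indeed, suppose that (20) holds for some $n<N$. The bound on $\delta_n$ gives $x_0^{n+1}\le3\sigma+o(1)$, and $x_j^{n+1}\le4\sigma\le1/2$ for $j\le m$. So $P(x^{n+1})\ge\sigma-o(1)$, which implies (20) for $n+1$. In particular, $x^n_0,\dots,x^n_{m+1}$ stay bounded away from zero for $n\le N$.

*Step 4: The increments exceed $\varepsilon$.* At a point satisfying (20), put $\zeta_0=1$ and $\zeta_j=s'(x_{j-1})\zeta_{j-1}$. Move $x_0,\dots,x_m$ with velocity $\zeta$, and adjust $x_{m+1}$ to keep $t$ fixed. The velocity of $w$ is at most $CD^m$. The derivative of $P$ is $1$, so the derivative of $F$ is $\tau(1+o(1))$.

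Therefore $g_n\ge c\tau D^{-m}$ for $n\le N$. By (10), $\delta_n>\varepsilon$ for these $n$, once $C_2$ is large enough. Since $g_n\to0$, the index $N$ is finite.

*Step 5: The path is long.* Interpolate $x^0,\dots,x^N$ linearly. As $D\delta_n=o(1)$, we have $|x_j-s(x_{j-1})|\le\sigma/2$ along the path.

The coordinate $x_0$ crosses the interval $[3\sigma/2,5\sigma/2]$. During each crossing by $x_{j-1}$, the function $\sin Dx_{j-1}$ takes the values $1$ and $-1$ alternately at least $\lfloor\sigma D/\pi\rfloor$ times. So $x_j$ crosses the same interval at least $\lfloor\sigma D/\pi\rfloor-1$ times. It follows that $\sum_{n<N}\delta_n\ge cD^m$.

On the other hand, (10) gives

$$\sum_{n<N}\delta_n^2\le C\big(F(w^N)-F(w^0)\big)\le C\tau\big(\tilde P(x^N)-\tilde P(x^0)\big)\le C\tau.$$

By the Cauchy–Schwarz inequality, $N\ge cD^{2m}/\tau\ge c'\varepsilon^{-1}\log^m(1/\varepsilon)$. ∎

**Remark 4** *Let $\rho=\kappa^2(1-\eta)/\eta$. The inequality $\eta<\kappa^2/(\kappa^2+m+2)$ means $\rho>m+2$. So for $\kappa>1$ and non-integer $\rho>2$, the worst-case exponent of the logarithm lies between $\lfloor\rho\rfloor-2$ and $\lfloor\rho\rfloor-1$. If*

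$$\frac{\kappa^2}{\kappa^2+m+2}<\eta<\frac1{m+2},$$

*then $\lfloor\rho\rfloor=m+1$, and the worst-case number of iterations is exactly of order $\varepsilon^{-1}\log^m(1/\varepsilon)$. This range is nonempty when $1<\kappa^2<(m+2)/(m+1)$.*

**Test 3: The simplified iteration.**

Theorem 6.1 of [4] also concerns a simplified (STN) method. It keeps $\varphi$ from (4) but replaces $b$ by $a$ in (5). We show that parts i) and iii) of Theorem 5.1 fail for this method.

Let $H=\mathbb R^2$ and $\Gamma=[0,2\pi)$, with the uniform probability. Put $\mathbf u(\gamma)=(\cos\gamma,\sin\gamma)$ and $\mathbf u^\perp(\gamma)=(-\sin\gamma,\cos\gamma)$. For $0<\nu<2$, the forms

$$a(w,v;\gamma)=(w,v)+\nu\,(w,\mathbf u(\gamma))(v,\mathbf u^\perp(\gamma))$$

are uniformly coercive. Take the Euclidean inner product as the target $b$. For $w=(1,0)$, we have $\varphi=\cos\gamma$, and the simplified step is

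$$\begin{pmatrix}1&-\nu/4\\3\nu/4&1\end{pmatrix}\tilde w=\begin{pmatrix}1\\\nu\end{pmatrix}.$$

So $\tilde w$ is a positive multiple of $(4+\nu^2,\nu)$. The problem is invariant under rotations. Hence every iteration rotates $w$ by the angle $\arctan(\nu/(4+\nu^2))$. No initial guess gives a convergent sequence, however weak the asymmetry.

## 7 CONCLUSION

We have proved that the rank-one PI algorithm for symmetrized parametric elliptic problems converges strongly for all data, whenever the first parametric function is not zero. The number of iterations needed to meet a stopping tolerance is bounded in terms of that tolerance, the condition number and the energy fraction captured by the initial guess. Our examples show that the power $\varepsilon^{-1}$, the growth of the logarithmic exponent and the threshold for linear convergence are intrinsic to the method when $\kappa>1$.

Some limitations remain. For $\rho\ge1$, we do not claim that the limit is optimal, and (15) counts large increments rather than bounding the distance to the limit. Its constant is very large because of Lemma 3. One logarithm separates the upper and lower bounds in general. For $k\ge2$, initial subspaces that do not outperform the optimal subspace of dimension $k-1$ are not covered.
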